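\documentclass[a4paper,12pt]{article}
\usepackage[margin=25.4mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{assumption}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\CV}{CV}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ker}{\mathcal{K}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\convp}{\stackrel{\mathrm{p}}{\longrightarrow}}

\title{\Large AN ELEMENTARY CONSISTENCY PROOF FOR\\ RANDOM SUBSAMPLING WITH BLOCKWISE SMOOTHING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
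\textbf{Abstract.} Coretto and Giordano measure the dynamic range of a music signal by smoothing randomly chosen blocks and computing the variance of the residuals on each block. Their main result is that these variances consistently approximate the limit law of the sample variance of the unobserved stochastic component. We give an elementary proof that needs neither the theory of optimal bandwidths nor a general subsampling theorem. One averaging inequality, valid for all bandwidths at once, controls the smoothed noise. A variance calculation for two random blocks then gives the conclusion. The only external results are Davydov's covariance inequality and Ibragimov's central limit theorem. The moment, mixing, kernel and block length conditions are the original ones. Boundary points are discarded, as in the original implementation, and we show that the statement is false if they are kept.

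\medskip
\noindent\textbf{Keywords:} random subsampling, kernel smoothing, strong mixing, dynamic range.

\noindent\textbf{AMS2020:} 62G09 (primary); 62G08, 62M10 (secondary).
\end{quote}

\section{Introduction}

The dynamic range (DR) of a recording describes how widely its acoustic power varies. \citet{CG}, henceforth CG, base a DR statistic on a model in which the signal is a smooth function plus an $\alpha$-mixing process. A song has millions of samples, so they smooth only a few short blocks drawn at random, and collect the residual variances. The procedure is justified by their Proposition 2, according to which the empirical distribution of these variances, centered and scaled, has the correct normal limit. (We follow the numbering of arXiv:1312.0538.) This is the result on which the DR statistic rests, and it is the one proved here.

The argument of CG has three stages. Optimality of the cross-validated bandwidth (their Proposition 1) is derived from \citet{Altman} and \citet{ChuMarron}. Subsampling over all blocks is then treated with Theorem 4.1 of \citet{PRW}. Finally, random blocks are handled by Corollary 2.1 of \citet{PR}. One point requires more work than it receives there. On a block of length $b$ the smoother has mean squared error of order $b^{-4/5}$. From this, the Cauchy--Schwarz inequality bounds the average product of noise and smoothing error only by $O_p(b^{-2/5})$, whereas $o_p(b^{-1/2})$ is needed, and at a random bandwidth. The closest later result we know is Theorem 2 of \citet{GC}. It also allows long memory, but it is stated for variances computed on a secondary block of length $o(b^{4/5})$.

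We simplify the proof in two ways. First, we bound the product just mentioned for all bandwidths simultaneously (Lemma \ref{lem:key}). The bound is a pathwise inequality whose right side does not contain the bandwidth, so there is no need to know where cross-validation puts its minimum. Proposition 1 of CG is therefore neither used nor reproved. Second, we work directly with the random blocks. Two of them are far apart with high probability, and this replaces both subsampling theorems.

The ingredients have precedents. Root-$n$ estimation of the error variance from kernel residuals goes back at least to \citet{HallMarron}, for independent errors. Bounding a weighted sum of sample autocovariances lag by lag is the method of \citet{Hansen}. Rewriting such a sum through products of local averages is classical for the Bartlett window, and is exploited by \citet{dJD}, who allow random bandwidths. Lemma \ref{lem:key} combines these two devices. The last step adapts the mean and variance calculation of \citet{PR}.

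Section \ref{sec:model} recalls the model, and Section \ref{sec:est} describes the procedure and states the result. Section \ref{sec:dr} applies it to the DR statistic, and Section \ref{sec:end} concludes. Proofs are collected in the Appendix.

\section{Background concepts and modelling}\label{sec:model}

With time rescaled to the unit interval, the recorded samples are
\[
Y_i=s(i/n)+\eps_i,\qquad i=1,\dots,n.
\]
The function $s$ represents the harmonic part of the sound and $\{\eps_i\}$ the transient part. The assumptions are those of CG.

\begin{assumption}{A1}
$s$ is twice continuously differentiable on $[0,1]$.
\end{assumption}
\begin{assumption}{A2}
$\{\eps_i\}_{i\in\mathbb Z}$ is strictly stationary with mean zero. For some $\delta>0$ we have $\E|\eps_0|^{4+2\delta}<\infty$, and the strong mixing coefficients satisfy $\sum_{k\ge1}\alpha(k)^{\delta/(2+\delta)}<\infty$.
\end{assumption}

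Write $\gamma(j)=\E[\eps_0\eps_j]$ and $\sigma^2=\gamma(0)$. The power of the transient part is measured by
\[
V_n=\frac1{n-1}\sum_{i=1}^n(\eps_i-\bar\eps)^2,\qquad \bar\eps=\frac1n\sum_{i=1}^n\eps_i .
\]
Under \textbf{A2} the limit law of $\sqrt n(V_n-\sigma^2)$ is centered normal with variance $V=\sum_{k\in\mathbb Z}\Cov(\eps_0^2,\eps_k^2)$. Let $G$ be its distribution function. As in CG, $G$ is taken to be continuous, that is, $V>0$.

\section{Estimation}\label{sec:est}

The procedure has three steps: (i) draw $K$ blocks of $b$ consecutive observations; (ii) smooth each block separately; (iii) form the empirical distribution of the $K$ residual variances.

\subsection{Smoothing}

Fix a starting point $t\in\{1,\dots,n-b+1\}$ and put $y_i=Y_{t+i-1}$. The estimator of \citet{PC} on this block leaves the residuals
\[
\hat\eps_i=y_i-\sum_{k=1}^b w_{k-i}\,y_k,\qquad w_j=\frac1{bh}\Ker\Big(\frac j{bh}\Big),\qquad i=1,\dots,b.
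\]

\begin{assumption}{A3}
$\Ker$ is a symmetric, compactly supported probability density, and $|\Ker(u)-\Ker(v)|\le C|u-v|^\beta$ for some order $\beta\in(0,1]$. The bandwidth lies in $H=[c_1b^{-1/5},c_2b^{-1/5}]$, where $0<c_1<c_2$ are arbitrary constants.
\end{assumption}

After rescaling $\Ker$, $c_1$ and $c_2$, we may suppose that $\Ker$ vanishes outside $(-1,1)$. To avoid boundary effects, CG (Section 6) estimate the signal only on $(h,1-h)$. Accordingly, residuals are used at the points
\[
J_h=\{i:\ h<i/b<1-h\},\qquad N=|J_h|,
\]
and we write $\av v=N^{-1}\sum_{i\in J_h}v_i$ for the average of a sequence $v$ over them. The displayed formulas of CG do not show this convention. It is nevertheless necessary: if all $b$ residuals are kept, consistency fails even for a constant signal (Example 1 in the Appendix).

Let $\hat\gamma(j)=N^{-1}\sum_{i:\,i,i+j\in J_h}\hat\eps_i\hat\eps_{i+j}$ and $\hat\rho(j)=\hat\gamma(j)/\hat\gamma(0)$, with $0/0=0$. The criterion of CG, which modifies that of \citet{Altman}, is
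\[
\CV(h)=\Big[1-\sum_{|j|\le M}w_j\hat\rho(j)\Big]^{-2}\av{\hat\eps^2}.
\]

\begin{assumption}{A4}
$M\to\infty$ and $M=O(\sqrt{bh})$, uniformly in $h\in H$.
\end{assumption}

Let $\hat h_t\in H$ be the bandwidth used on block $t$, a measurable function of the data. We call it \emph{cross-validated} if it minimizes $\CV$ over $H$. An error of $1/b$ in the minimum value is allowed, so it does not matter whether the minimum is attained.

\subsection{Random Subsampling}

The residual variance of block $t$ is $\hat V_{n,b,t}=\hat V_t(\hat h_t)$, where
\[
\hat V_t(h)=\frac1{N-1}\sum_{i\in J_h}\big(\hat\eps_i-\av{\hat\eps}\big)^2 .
\]
Draw $I_1,\dots,I_K$ uniformly from $\{1,\dots,n-b+1\}$, with or without replacement, independently of the data. Set
\[
\tilde G_{n,b}(x)=\frac1K\sum_{k=1}^K\ind{\sqrt b\,(\hat V_{n,b,I_k}-V_n)\le x}.
\]

\begin{proposition}\label{prop}
Assume \textbf{A1}--\textbf{A3} and one of the following:
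\begin{itemize}
\item[(i)] the bandwidths $\hat h_t$ are cross-validated and \textbf{A4} holds;
\item[(ii)] the bandwidths $\hat h_t\in H$ are chosen by any rule, and $\beta\ge5/16$.
\end{itemize}
If $b\to\infty$, $b/n\to0$ and $K\to\infty$ as $n\to\infty$, then $\sup_x|\tilde G_{n,b}(x)-G(x)|\convp0$.
\end{proposition}

Case (i) is Proposition 2 of CG, for kernels of every order $\beta$. Case (ii) shows that for ordinary kernels, including the Epanechnikov kernel that they use, the choice of bandwidth within $H$ is irrelevant to consistency. The constant $5/16$ cannot be lowered (Example 2 in the Appendix).

Let $\hat v(p)$ be the empirical $p$-quantile of $\hat V_{n,b,I_1},\dots,\hat V_{n,b,I_K}$.

\begin{corollary}\label{cor}
Under the conditions of Proposition \ref{prop}, $\sqrt b\,(\hat v(p)-V_n)\convp G^{-1}(p)$ for every $p\in(0,1)$. The same holds with $\sigma^2$ in place of $V_n$.
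\end{corollary}

This is Corollary 1 of CG with the centering made explicit. Without centering, $\sqrt b\,\hat v(p)$ diverges.

\section{Dynamic range statistic}\label{sec:dr}

The statistic proposed by CG is
\[
\mathrm{MeSDR}=\operatorname{median}\{-10\log_{10}\hat V_{n,b,I_k}:\ k=1,\dots,K\}.
\]
For any $\eta\in(0,1/2)$ and large $K$, the central order statistics of the block variances lie between $\hat v(1/2-\eta)$ and $\hat v(1/2+\eta)$. Since $G^{-1}(1/2)=0$, Corollary \ref{cor} shows that they equal $\sigma^2+o_p(b^{-1/2})$. Hence
\[
\mathrm{MeSDR}=-10\log_{10}\sigma^2+o_p(b^{-1/2}).
\]

\section{Concluding Remarks}\label{sec:end}

The proof identifies what consistency asks of the smoother. Up to $o_p(b^{-1/2})$, and uniformly in the bandwidth, the residual variance of a block is the mean square of its noise plus the empirical variance of the smoothing bias. Only the latter has to be made small. For ordinary kernels it is small throughout $H$. For very rough kernels cross-validation keeps it small, and to see this it is enough to compare the selected bandwidth with one good competitor.

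\appendix
\section*{\centering Appendix}

We use two classical results. Put $a(k)=\alpha(k)^{\delta/(2+\delta)}$ for $k\ge1$, and $a(0)=1$.
\begin{itemize}
\item \emph{Covariance inequality} (\citealp{Davydov}; \citealp[Corollary A.2]{HallHeyde}). If $X$ is a function of $\{\eps_i\}_{i\le m}$ and $X'$ of $\{\eps_i\}_{i\ge m+k}$, then $|\Cov(X,X')|\le8a(k)\|X\|_{2+\delta}\|X'\|_{2+\delta}$.
\item \emph{Central limit theorem} \citep{Ibragimov}. Let $\{X_i\}$ be centered and strictly stationary, with $\E|X_0|^{2+\delta}<\infty$ and mixing coefficients satisfying $\sum_k\alpha_X(k)^{\delta/(2+\delta)}<\infty$. Then $m^{-1/2}\sum_{i=1}^mX_i$ converges in law to the centered normal with variance $\sum_{k\in\mathbb Z}\Cov(X_0,X_k)$.
\end{itemize}

Throughout, $n$ is large, $J$ denotes an interval of integers, and constants $C$ do not depend on $n$, $t$, $h$ or any index. Let $L=\lceil c_2b^{4/5}\rceil$, so that $b-N\le2L+1$. The weights are symmetric and vanish for $|j|\ge bh$, hence for $|j|\ge L$. Put $\theta=\theta(h)=1-\sum_jw_j$, the error of a Riemann sum for $\int\Ker$. By \textbf{A3},
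\begin{equation}\label{eq:w}
0\le w_j\le \frac CL,\qquad |w_j-w_k|\le\frac CL\Big(\frac{|j-k|}L\Big)^\beta,\qquad|\theta|\le CL^{-\beta}.
\end{equation}
Fix a block $t$. Let $z_i=(t+i-1)/n$ and $e_i=\eps_{t+i-1}$ for $1\le i\le b$, and let $e_i=0$ for all other $i$. Then
\[
\hat\eps_i=e_i-\xi_i+B_i,\qquad \xi_i=\sum_jw_je_{i+j},\qquad B_i=s(z_i)-\sum_{k=1}^bw_{k-i}s(z_k).
\]
Thus $\xi$ is the smoothed noise and $B$ is the bias term. We control the former by
\[
S=\max_J\Big|\sum_{i\in J}e_i\Big|,\qquad R_j=R_{-j}=\max_J\Big|\sum_{i\in J}e_ie_{i+j}\Big|.
\]
These variables do not involve $h$, and their laws do not depend on $t$.

\begin{lemma}\label{lem:mom}
$\E S^2\le Cb\log^2b$, and $\E R_j\le b|\gamma(j)|+C\sqrt b\log b$ for every $j$.
\end{lemma}

\begin{proof}
The covariance inequality gives $\sum_k|\gamma(k)|<\infty$ and, for $j,k\ge0$,
\[
\Cov(\eps_0\eps_j,\eps_k\eps_{k+j})\le\gamma(k)^2+Ca(|j-k|).
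\]
For $k\ge j$ this is immediate. For $k<j$ the left side is at most $\E[\eps_0\eps_k\eps_j\eps_{j+k}]=\gamma(k)^2+\Cov(\eps_0\eps_k,\eps_j\eps_{j+k})$, and the inequality applies to the last covariance. Summing over $k$,
\begin{equation}\label{eq:var}
\Var\sum_{i\in J}\eps_i\le C|J|,\qquad \Var\sum_{i\in J}\eps_i\eps_{i+j}\le C|J|.
\end{equation}
Now let $X_i=\eps_i$ or $X_i=\eps_i\eps_{i+j}-\gamma(j)$, and use the Rademacher--Menshov argument. Every $J\subset[1,m]$ is a disjoint union of $O(\log 2m)$ dyadic intervals. By Cauchy--Schwarz, $(\sum_JX_i)^2$ is at most $C\log 2m$ times the total of the squared sums over all dyadic intervals in $[1,m]$. Their lengths add up to $O(m\log 2m)$, so
\begin{equation}\label{eq:max}
\E\max_{J\subset[1,m]}\Big(\sum_{i\in J}X_i\Big)^2\le Cm\log^2 2m .
\end{equation}
Take $m=b$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:key}
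There is a random variable $T$ with $\E T=o(\sqrt b)$ such that $|\sum_{i\in J}e_{i+k}\xi_i|\le T$ for all $h\in H$, all $J$ and all $|k|\le L$.
\end{lemma}

\begin{proof}
Put $u_i=e_{i+k}\ind{i\in J}$ and $g_j=\sum_iu_ie_{i+j}$. The sum to be bounded is $\sum_jw_jg_j$, and $|g_j|\le R_{j-k}$. Let $\ell=\lceil b^{7/9}\rceil$ and average over neighbouring lags:
\[
\bar g_j:=\frac1{\ell^2}\sum_{p,q=1}^\ell g_{j+q-p}
=\frac1{\ell^2}\sum_i\Big(\sum_{p=1}^\ell u_{i+p}\Big)\Big(\sum_{q=1}^\ell e_{i+j+q}\Big).
\]
Each bracket is at most $S$ in absolute value, and at most $2b$ values of $i$ contribute. Hence $|\bar g_j|\le2bS^2/\ell^2$. Define $\bar w_j$ by the same averaging. By symmetry $\sum_jw_j\bar g_j=\sum_j\bar w_jg_j$, so \eqref{eq:w} gives
\[
\Big|\sum_jw_jg_j\Big|=\Big|\sum_jw_j\bar g_j+\sum_{|j|\le2L}(w_j-\bar w_j)g_j\Big|
\le\frac{CbS^2}{\ell^2}+\frac CL\Big(\frac\ell L\Big)^\beta\sum_{|j|\le3L}R_j=:T.
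\]
By Lemma \ref{lem:mom}, $\E T\le Cb^{4/9}\log^2b+Cb^{1/2-\beta/45}\log b$.
\end{proof}

Write $X\approx X'$ if $|X-X'|\le U_t$ for all $h\in H$, where $U_t$ does not depend on $h$ and $\max_t\E U_t=o(b^{-1/2})$. Put
\[
A_t=\frac1b\sum_{i=1}^be_i^2,\qquad D_t(h)=\av{B^2}-\av B^2 .
\]

\begin{lemma}\label{lem:exp}
$\av{\xi^2}\approx0$, \ $\av{\hat\eps^2}\approx A_t+\av{B^2}$, \ and \ $\hat V_t(h)\approx A_t+D_t(h)$.
\end{lemma}

\begin{proof}
Expand
\[
\av{\hat\eps^2}=\av{e^2}-2\av{e\xi}+\av{\xi^2}+2\av{B(e-\xi)}+\av{B^2}.
\]
The points of the block outside $J_h$ form an initial and a final interval, each of length at most $L+1$. So \eqref{eq:var}, and \eqref{eq:max} with $m=L+1$, give
\[
\av{e^2}-A_t=\frac{b-N}N(A_t-\sigma^2)-\frac1N\sum_{i\in[1,b]\setminus J_h}(e_i^2-\sigma^2)\approx0 .
\]
Lemma \ref{lem:key} gives $|\av{e\xi}|\le T/N$ and $\av{\xi^2}=N^{-1}\sum_kw_k\sum_{i\in J_h}e_{i+k}\xi_i\le CT/N$. Both are therefore $\approx0$.

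For $i\in J_h$, $B_i$ is the value at $z_i$ of the function $\theta s(z)+\sum_jw_j\{s(z)-s(z+j/n)\}$. Taylor's formula and the symmetry of the weights give
\begin{equation}\label{eq:bias}
B_i=\theta s(z_i)+O(L^2/n^2)=\theta s(z_i)+O(b^{-2/5}).
\end{equation}
The derivative of the same function is $O(|\theta|+L/n)$. Thus on $J_h$ both the maximum of $|B|$ and the total variation of $B$ are $O(b^{-\beta/5})$. The sum of $e_i-\xi_i$ over any interval is at most $CS$ in absolute value, so summation by parts yields $|\av{B(e-\xi)}|\le Cb^{-1-\beta/5}S\approx0$. This proves the second claim. Likewise
\[
|\av{\hat\eps}^2-\av B^2|\le CS^2/b^2+Cb^{-1-\beta/5}S\approx0 .
\]
The third claim follows, because $\hat V_t(h)=(1+O(1/b))(\av{\hat\eps^2}-\av{\hat\eps}^2)$.
\end{proof}

The way in which the bandwidth is selected enters only in the following lemma.

\begin{lemma}\label{lem:bias}
In both cases of Proposition \ref{prop}, $\max_t\E D_t(\hat h_t)=o(b^{-1/2})$.
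\end{lemma}

\begin{proof}
\emph{Case (ii).} On a block $s$ varies by $O(b/n)$. By \eqref{eq:w} and \eqref{eq:bias}, for every $h\in H$,
\[
D_t(h)\le Cb^{-8\beta/5}(b/n)^2+Cb^{-4/5}=o(b^{-1/2}).
\]

\emph{Case (i).} This further argument is needed only when $\beta<5/16$. Since $|\hat\rho(j)|\le1$ and $M/L=O(b^{-2/5})$, the bracket in $\CV$ tends to one uniformly. Hence
\[
|\CV(h)-\av{\hat\eps^2}|\le \frac CL\sum_{|j|\le M}|\hat\gamma(j)|.
\]
Write $\hat\eps=e+d$ with $d=B-\xi$. By Cauchy--Schwarz,
\[
|\hat\gamma(j)|\le R_j/N+2\sqrt{\av{e^2}\av{d^2}}+\av{d^2}
\le R_j/N+b^{-1/5}\av{e^2}+4b^{1/5}\big(\av{\xi^2}+\av{B^2}\big).
\]
Sum over the $O(b^{2/5})$ lags and divide by $L$. By Lemmas \ref{lem:mom} and \ref{lem:exp}, every resulting term is $\approx0$ except the last, which is $O(b^{-1/5})\av{B^2}$. Consequently
\[
|\CV(h)-A_t-\av{B^2}|\le\tfrac12\av{B^2}+U_t\quad\text{for all }h\in H,\qquad \max_t\E U_t=o(b^{-1/2}).
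\]
For any $h_0\in H$, the inequality $\CV(\hat h_t)\le\CV(h_0)+1/b$ and \eqref{eq:bias} now give
\[
D_t(\hat h_t)\le\av{B^2}\big|_{h=\hat h_t}\le C\theta(h_0)^2+Cb^{-4/5}+4U_t .
\]

It remains to find one $h_0$ with $\theta(h_0)=o(b^{-1/4})$, which we do by averaging. As $h$ ranges over $H$, $v=1/(bh)$ ranges over an interval $[v_1,v_2]$ with $v_2/v_1=c_2/c_1$. The even function $f(r)=\int_{v_1}^{v_2}\Ker(rv)\,dv$ is bounded by $C/L$ and vanishes for $|r|\ge L$. Differentiating $rf(r)=\int_{rv_1}^{rv_2}\Ker$ shows that $|f'(r)|\le C/(Lr)$ for $r>0$. Therefore
\[
\Big|\int_{v_1}^{v_2}\theta\,\frac{dv}v\Big|=\Big|\int_{\mathbb R} f-\sum_jf(j)\Big|\le\frac CL+2\int_1^L|f'|\le\frac{C\log L}L .
\]
Since $\theta$ is continuous, the mean value theorem supplies $h_0$ with $|\theta(h_0)|\le CL^{-1}\log L$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop}.}
Let $Z_t=\sqrt b\,(A_t-\sigma^2)$. By \eqref{eq:var}, $\E|V_n-\sigma^2|\le Cn^{-1/2}=o(b^{-1/2})$. Together with Lemmas \ref{lem:exp} and \ref{lem:bias}, this gives
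\[
\sqrt b\,(\hat V_{n,b,t}-V_n)=Z_t+r_t,\qquad\max_t\E|r_t|\to0 .
\]
All the $Z_t$ have the same distribution function $G_b$, and $G_b\to G$ by the central limit theorem. Put $G^*(x)=K^{-1}\sum_k\ind{Z_{I_k}\le x}$. If $|t-t'|\ge2b$, the indicators of $\{Z_t\le x\}$ and $\{Z_{t'}\le x\}$ have covariance at most $\alpha(b)$, by the definition of $\alpha$. Conditioning on the draws, under either sampling scheme,
\[
\E\big(G^*(x)-G_b(x)\big)^2\le\frac1K+\Prob(|I_1-I_2|<2b)+\alpha(b)\le\frac1K+\frac{4b}{n-b}+\alpha(b)\to0 .
\]
For $\eta>0$ let $\Delta=K^{-1}\sum_k\ind{|r_{I_k}|>\eta}$. Then $\E\Delta\le\max_t\E|r_t|/\eta\to0$, and
\[
G^*(x-\eta)-\Delta\le\tilde G_{n,b}(x)\le G^*(x+\eta)+\Delta .
\]
As $G$ is continuous, $\tilde G_{n,b}(x)\convp G(x)$ for each $x$. By monotonicity, $\sup_x|\tilde G_{n,b}(x)-G(x)|$ exceeds the largest error at the points $G^{-1}(i/m)$, $0<i<m$, by at most $1/m$. Since $m$ is arbitrary, the proof is complete. \qed

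\paragraph{Proof of Corollary \ref{cor}.}
The variable $\sqrt b\,(\hat v(p)-V_n)$ is the $p$-quantile of $\tilde G_{n,b}$. For each $\eta>0$, with probability tending to one, $\tilde G_{n,b}(G^{-1}(p)-\eta)<p<\tilde G_{n,b}(G^{-1}(p)+\eta)$. This proves the first claim. The second follows from $\sqrt b\,(V_n-\sigma^2)\convp0$. \qed

\bigskip
The two examples below are not part of the proof. They explain the form of the statement.

\paragraph{Example 1 (boundary points).}
Let $s\equiv1$ and replace $J_h$ by $\{1,\dots,b\}$. Then $B_i=1-\sum_{j=1-i}^{b-i}w_j$ has maximum modulus and total variation $O(1)$. The proof of Lemma \ref{lem:exp} bounds $|\hat V_t(h)-A_t-D_t(h)|$, for all $h$, by a variable of mean $O(b^{-1/2}\log b)$. At all but $O(L)$ points $B_i=\theta\to0$. On the other hand $B_i\ge(1+\theta)/2-Ci/L\ge1/3$ for $i\le cL$, with a constant $c>0$. Hence $\sqrt b\,D_t(h)\ge c'b^{3/10}$ throughout $H$, with $c'>0$. Whatever the bandwidth rule, $\tilde G_{n,b}(x)\convp0$ for every $x$.

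\paragraph{Example 2 (the constant $5/16$).}
For $0<\beta<5/16$, the Weierstrass-type kernel
\[
\Ker(u)=(1-|u|)_+\Big\{1+(2^\beta-1)\sum_{k\ge1}2^{-k\beta}\cos(2\pi2^ku)\Big\}
\]
satisfies \textbf{A3} with order $\beta$. If $c_2\ge2c_1$, we can choose $h\in H$ so that $m=bh$ is a power of two. For an integer $r$, the Fej\'er sum $m^{-1}\sum_j(1-|j|/m)_+\cos(2\pi rj/m)$ equals one if $m$ divides $r$, and zero otherwise. Hence $\theta=-(2/m)^\beta$. Take $s(z)=z$ and $b=\lfloor n/\log n\rfloor$. Then $B_i=\theta z_i$ on $J_h$, and $\sqrt b\,D_t(h)$ has exact order $b^{1/2-8\beta/5}/\log^2n\to\infty$. By Lemma \ref{lem:exp}, again $\tilde G_{n,b}(x)\convp0$ for every $x$.

\end{document}
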